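# Sharp Berry–Esseen bounds for studentized statistics in design-based causal inference with a diverging number of contrasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $H$ estimated contrasts from a completely randomized experiment with $N$ units. Shi and Ding (2022) proved a Berry–Esseen bound of order $H^{19/4}/N^{1/2}$ for their quadratic form when the true covariance matrix is used. For the Wald statistic, which uses an estimated covariance matrix, they proved asymptotic validity when $H=o(N^{2/19})$, without a rate. We prove Berry–Esseen bounds for the statistics with estimated covariance, allowing many arms, unequal arms and unreplicated arms. The leading effect of studentization turns out to be a deterministic shift. In the designs of Shi and Ding with bounded outcomes, the error for the Wald statistic is $O(\sqrt{H/N}+H^{3/2}/N)$ for every $H$, and $O(H^{3/2}/N)$ once $H\ge(\log N)^8$. A factorial experiment attains the latter order, and we compute the constant. Wald-type inference is valid when $H=o(N^{2/3})$, even if the true covariance matrix is degenerate, and this range cannot be enlarged.

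## 1. Motivation: randomization-based inference with an estimated covariance matrix

### 1.1 Existing results

In Neyman's randomization model, unit $i$ has fixed potential outcomes $Y_i(1),\dots,Y_i(Q)$. The $N\ge3$ units are allocated uniformly at random to arms of sizes $N_1,\dots,N_Q$. Let $\overline Y(q)$ be the population means, and let $S=(S(q,q'))$ be the population covariance matrix with divisor $N-1$.

For a matrix $F\in\mathbb R^{Q\times H}$ with rows $f_q^\top$, the target is $\gamma=\sum_qf_q\overline Y(q)$. Replacing population means by sample means gives an unbiased estimator $\hat\gamma$ with covariance
$$
V=V_0-N^{-1}F^\top SF,\qquad V_0=\sum_qN_q^{-1}S(q,q)f_qf_q^\top .
$$
Throughout, $V_0$ is invertible and every $S(q,q)$ is positive. The covariance estimator is
$$
\hat V=\sum_qN_q^{-1}\hat s_qf_qf_q^\top ,
$$
where $\hat s_q$ is the sample variance of arm $q$ if $N_q\ge2$.

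For arms with $N_q=1$ we use the grouping estimator of Shi and Ding (2022). These arms are divided in advance into groups of sizes between $2$ and $(N+1)/2$. If arm $q$ has observed outcome $y_q$ and lies in a group of size $n$ with observed average $\bar y$, then
$$
\hat s_q=(1-2/N)^{-1}(1-1/n)^{-2}(y_q-\bar y)^2 .
$$
Their Lemma 2 gives $\mathbb E\hat s_q\ge S(q,q)$. Hence $\bar V:=\mathbb E\hat V\succeq V_0\succeq V$. The oracle and feasible quadratic forms are
$$
T=(\hat\gamma-\gamma)^\top V^{-1}(\hat\gamma-\gamma),\qquad
\hat T=(\hat\gamma-\gamma)^\top\hat V^{-1}(\hat\gamma-\gamma),
$$
with $\hat T=\infty$ when $\hat V$ is singular.

Li and Ding (2017) treat fixed $Q$ and $H$. Shi and Ding (2022) let both diverge and obtain, under regularity conditions:

* a Berry–Esseen bound (BEB) of order $\sqrt{H/N}$ for linear contrasts standardized by the true variance (their Theorem 1 and Corollary 1);
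* a BEB of order $H^{19/4}/N^{1/2}$ for $T$ (their Theorems 2, 5 and 9);
* asymptotic validity of inference based on $\hat T$ when $H^{19/2}/N\to0$ (their Theorems 4, 8 and 11).

Their tools are the BEBs of Bolthausen (1984) and Fang and Röllin (2015). Tian, Yang and Ding (2025) extend permutational BEBs to stratified designs. Bloznelis (1999) bounds the error for the scalar Student statistic of a simple random sample.

More is known for squared norms of sums of independent vectors with known covariance. Götze (1979) obtained the rate $N^{-1+\varepsilon}$ in high enough dimension. Bentkus and Götze (1997) and Götze and Zaitsev (2014) obtained $N^{-1}$ in dimensions at least nine and five, respectively. Naumov et al. (2026), improving on Fang and Koike (2020), obtained $H/N$, and also found the order $H^{3/2}/N$ for likelihood ratio inference in logistic regression. Anatolyev and Sølvsten (2023) study tests of many restrictions in heteroskedastic regression. These results do not cover $\hat T$ under complete randomization.

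### 1.2 Open questions

The matrix $V$ is not identifiable, so a bound for $T$ does not by itself quantify the coverage of the Wald confidence set. We address two questions.

**(Q1)** How large is the error of the Gaussian approximation when $\hat V$ is used?

**(Q2)** How fast may $H$ grow before Wald-type inference fails?

The term that studentization adds to the quadratic form has relative size at least $N^{-1/2}$ in general. A rate near $N^{-1}$ therefore requires cancellation. No smoothness is available to help, because the outcomes may be binary.

### 1.3 A motivating example

**Example 1** (Balanced factorial design). Let $Q=2^K$ and $N_q=n\ge2$ for all $q$. Let $F$ consist of any $H$ distinct factorial effects. Its columns are orthogonal, sum to zero, and have entries $\pm Q^{-1}$. Let $Y_i(q)=\overline Y(q)+e_i$, where half of the $e_i$ equal $1$ and half equal $-1$. Then $V=V_0=\bar V=(N-1)^{-1}I_H$, so $\hat V$ is unbiased.

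### 1.4 Our contributions

First, we show that the BEB for linear contrasts survives studentization at the same rate (Theorem 1).

Second, we prove a second-order BEB for $\hat T$ (Theorem 2), which is our main result. It replaces the order $H^{19/4}/N^{1/2}$ for the oracle statistic by a smaller order for the feasible one (Corollary 1).

Third, we answer (Q2). The condition $H=o(N^{2/3})$ is sufficient, with no lower bound on $V$ (Theorem 3). In Example 1 it is necessary, and we find the exact leading error (Theorem 4).

### 1.5 Notation

We write $L=\log N$ and $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Frobenius and trace norms. The standard Normal distribution function, density and upper $\alpha$-quantile are $\Phi$, $\phi$ and $z_\alpha$. The upper $\alpha$-quantile of $\chi^2_H$ is $q_{H,\alpha}$. For real random variables,
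$$
d(X,X')=\sup_t|\mathbb P(X\le t)-\mathbb P(X'\le t)|.
$$
Positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on the constants in the assumed conditions, and never on $N$, $Q$, $H$ or the arm sizes.

## 2. BEBs for studentized statistics under complete randomization

### 2.1 A BEB for linear contrasts

A *cell* is either one arm with $N_q\ge2$ or one group of unreplicated arms.

**Condition 1** (Bounded standardized outcomes). For each cell there is a number $y^0$ such that $|Y_i(q')-y^0|\le\nu S(q,q)^{1/2}$ for all units $i$ and all arms $q,q'$ of the cell.

**Condition 2** (Nondegeneracy). (i) $V\succeq\sigma_F^{-2}V_0$. (ii) $\operatorname{tr}(V_0^{-1}V)\ge\sigma_F^{-2}H$.

Condition 1 follows from the boundedness assumptions that Shi and Ding use for Wald-type inference (their Conditions 4 and 6). Condition 2(i) is their assumption on $V$. Condition 2(ii) is weaker and permits a singular $V$.

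The design enters our bounds through the largest leverage of a single observation,
$$
\lambda=\max_q\frac{S(q,q)\,f_q^\top V_0^{-1}f_q}{N_q^2}.\tag{1}
$$
These leverages sum to $H$ over all observations, and to at most one within an arm. Thus $H/N\le\lambda\le1/\min_qN_q$.

**Theorem 1** (Studentized linear contrasts). Assume Conditions 1 and 2(i). For $a\ne0$, let $r_a=(a^\top Va/a^\top\bar Va)^{1/2}\le1$. Then
$$
\sup_{a\ne0}\sup_t\left|\mathbb P\left\{\frac{a^\top(\hat\gamma-\gamma)}{(a^\top\hat Va)^{1/2}}\le t\right\}-\Phi(t/r_a)\right|\le C\sqrt\lambda .
$$
The ratio may be defined arbitrarily when its denominator vanishes.

### 2.2 A second-order BEB for the Wald statistic

Put
$$
x=\bar V^{-1/2}(\hat\gamma-\gamma),\qquad W=\bar V^{-1/2}\hat V\bar V^{-1/2}-I,\qquad\Sigma=\operatorname{Cov}(x)\preceq I .
$$
Let $Z\sim\mathcal N(0,\Sigma)$. The statistic, its Gaussian counterpart, and the shift between them are
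$$
\hat T=x^\top(I+W)^{-1}x,\qquad T_0=\|Z\|^2,\qquad\mu=\mathbb E\|Wx\|^2-\mathbb E(x^\top Wx).\tag{2}
$$
The variable $T_0$ is stochastically dominated by $\chi^2_H$, and it has that distribution when $\hat V$ is unbiased.

**Theorem 2** (Second-order BEB). Assume Conditions 1 and 2(ii). Then $|\mu|\le C\lambda H$ and
$$
d(\hat T,\,T_0+\mu)\le C\left\{\lambda^{1-C/H}L^4+\lambda^{3/2}H^{1/2}L\right\}.\tag{3}
$$

### 2.3 Understanding Theorem 2

The standard deviation of $T_0$ has order $\sqrt H$. For large $H$, the shift therefore changes probabilities by $O(\lambda\sqrt H)$. The right side of (3) is $o(\lambda\sqrt H)$ when $H/L^8\to\infty$ and $\lambda L^2\to0$. In that range, the shift accounts for the whole error at the scale $\lambda\sqrt H$.

The proof starts from
$$
\hat T\approx\|x\|^2-x^\top Wx+\|Wx\|^2 .
$$
The last term is nearly constant. The middle term fluctuates at the relative scale $\sqrt\lambda$, which is too large to discard. At low Fourier frequencies, a parity argument shows that it is almost uncorrelated with $e^{it\|x\|^2}$. At high frequencies, we randomize two small sets of transpositions. Only the interaction between the two sets matters, and this interaction is small for every permutation statistic of bounded degree.

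### 2.4 A BEB for nearly uniform, unreplicated and general designs

The designs in Theorems 4, 8 and 11 of Shi and Ding satisfy $S(q,q)\le C$, $\|f_q\|/N_q\le C\sqrt H/N$ and $V_0\succeq cN^{-1}I$. By (1), they all have $\lambda\le C_0H/N$ for a constant $C_0$.

**Corollary 1.** Assume Conditions 1 and 2(i), and $\lambda\le C_0H/N$. For every $H\ge1$,
$$
d(\hat T,T_0)\le C\left(\sqrt{\frac HN}+\frac{H^{3/2}}N\right).
$$
If $H\ge L^8$, then
$$
d(\hat T,T_0)\le C\,\frac{H^{3/2}}N .
$$

The proof also applies with $V$ in place of $\hat V$. Both bounds thus hold for $d(T,\chi^2_H)$ as well, and they imply the order $H^{19/4}/N^{1/2}$.

## 3. Design-based causal inference

The Wald confidence set covers $\gamma$ when $\hat T\le q_{H,\alpha}$. By stochastic domination, Corollary 1 bounds its undercoverage in finite samples. Asymptotic validity needs fewer assumptions.

**Theorem 3** (Validity). Assume Condition 1 with $\nu$ fixed. If $\lambda\sqrt H\to0$, then for every $\alpha\in(0,1)$,
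$$
\liminf\mathbb P(\hat T\le q_{H,\alpha})\ge1-\alpha .
$$
In particular, this holds if $\lambda=O(H/N)$ and $H=o(N^{2/3})$.

The next result shows that both the order $H^{3/2}/N$ and the exponent $2/3$ are optimal.

**Theorem 4** (Sharpness). Consider Example 1, in which $T_0\sim\chi^2_H$. Let $N\to\infty$, with $n$ fixed or varying, and put $\delta=H^{3/2}/(N-Q)$.

(i) If $\delta\to0$ and $H/L^8\to\infty$, then
$$
d(\hat T,\chi^2_H)=\{1+o(1)\}\frac{\delta}{\sqrt\pi},\qquad
\mathbb P(\hat T\le q_{H,\alpha})=1-\alpha-\{\sqrt2\,\phi(z_\alpha)+o(1)\}\delta .
$$

(ii) If $\delta\to\delta_\infty\in(0,\infty]$, then
$$
\mathbb P(\hat T\le q_{H,\alpha})\to\Phi(z_\alpha-\sqrt2\,\delta_\infty)<1-\alpha .
$$

The shift in part (i) is $\mu\sim2H^2/(N-Q)$. It agrees with the first-order mean correction in the Normal theory of James (1951) and Welch (1951).

## 4. Discussion

We have determined the worst-case order of the error for the feasible Wald statistic when $(\log N)^8\ll H\ll N^{2/3}$, and the exact growth range for its validity.

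Some questions remain. For smaller $H$ we do not claim that (3) is optimal; in particular, we do not prove the rate $N^{-1}$ for fixed $H$. Our constants depend on the outcome bound $\nu$, whereas the oracle BEBs of Shi and Ding display their dependence on the outcomes. Finally, (3) tends to zero somewhat beyond $H=N^{2/3}$, so a conservative estimate of $\mu$ could extend the range of valid inference. We do not construct one here.

# Supplementary materials

Appendix A states general results for studentized permutation statistics. Appendix B proves them, and Appendix C deduces the results of the main paper.

## A. General BEBs for studentized permutation statistics

Let $\pi$ be a uniform permutation of $[N]$. We call $\pi(j)$ the unit in position $j$. Consider a vector in $\mathbb R^H$ and a symmetric $H\times H$ matrix of the forms
$$
x=\sum_jM(j,\pi(j)),\qquad W=\sum_{j,k}A_{jk}(\pi(j),\pi(k)),
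$$
where the vectors $M(j,i)$ and the symmetric matrices $A_{jk}(i,i')$ are deterministic. Assume $\mathbb Ex=0$, $\mathbb EW=0$ and $\Sigma=\operatorname{Cov}(x)\preceq I$. Define $\hat T$, $T_0$ and $\mu$ by (2), with $\hat T=\infty$ unless $I+W\succ0$.

**Condition S1.** We have $H/N\le\lambda\le1$. There are positive semidefinite matrices $B_j$, and symmetric weights $w_{jk}\ge0$ with row sums at most $2$, such that
$$
\sum_jB_j\preceq\kappa I,\qquad\operatorname{tr}B_j\le\kappa\lambda,
$$
$$
M(j,i)M(j,i)^\top\preceq B_j,\qquad\pm A_{jk}(i,i')\preceq w_{jk}(B_j+B_k).
$$

**Theorem S1** (Fixed dimension). Assume Condition S1 and $\Sigma\succeq\kappa^{-1}I$. For every convex Borel set $\mathcal C$,
$$
\left|\mathbb P\{(I+W)^{-1/2}x\in\mathcal C\}-\mathbb P(Z\in\mathcal C)\right|\le C(\kappa,H)\sqrt\lambda .
$$
The statistic may be defined arbitrarily when $I+W$ is not positive definite.

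**Theorem S2** (Arbitrary dimension). Assume Condition S1. With constants depending only on $\kappa$:

(i) $|\mu|\le C\lambda H$.

(ii) If $\operatorname{tr}\Sigma\ge H/\kappa$, then (3) holds.

(iii) If $\kappa$ is fixed and $\lambda\sqrt H\to0$, the Lévy distance between $\hat T/\sqrt H$ and $T_0/\sqrt H$ tends to zero.

## B. Proofs of the results in Appendix A

Condition S1 gives $\|W\|\le C$. The finite-sample claims are therefore trivial for $N<32$, and we assume $N\ge32$. Write
$$
R=x^\top Wx,\qquad v=Wx,\qquad T_1=\|x\|^2-(R-\mathbb ER).
$$
For $u>0$ put
$$
t=u/\sqrt H,\qquad\psi(u)=\mathbb Ee^{itT_1},\qquad\psi_0(u)=\mathbb Ee^{itT_0}.
$$
We also write $[\xi]_r=(\mathbb E\|\xi\|^r)^{1/r}$.

### B.1 Lemmas on moments

Let $f$ be a function of one or more independent uniform permutations. Write $\Delta_\tau f$ for its change when one argument is multiplied on the right by a transposition $\tau$. Put
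$$
\Gamma(f)=N^{-1}\sum_\tau(\Delta_\tau f)^2,
$$
where the sum runs over all transpositions of all arguments.

The operator $-\sum_\tau\Delta_\tau$ has spectral gap $N$ (Diaconis and Shahshahani, 1981). For real $f$, this gives the Poincaré inequality $\operatorname{Var}f\le\frac12\mathbb E\Gamma(f)$. The following consequence is due to Huang and Tropp (2021), and we include its short proof.

**Lemma S1.** If $f$ takes values in the symmetric matrices of any size and $r$ is odd, then
$$
\{\mathbb E\operatorname{tr}(f-\mathbb Ef)^{2r}\}^{1/(2r)}\le2r\{\mathbb E\operatorname{tr}\Gamma(f)^r\}^{1/(2r)}.
$$

*Proof.* Let $g=f-f'$, where $f'$ is an independent copy. Then $\mathbb Eg^r=0$. Expanding in the eigenbases of two symmetric matrices $A$ and $B$ gives
$$
\|A^r-B^r\|_F^2\le r^2\operatorname{tr}\{(A-B)^2(A^{2r-2}+B^{2r-2})\}.
$$
The Poincaré inequality for the entries of $g^r$ therefore yields
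$$
\mathbb E\operatorname{tr}g^{2r}\le r^2\,\mathbb E\operatorname{tr}\{\Gamma(g)g^{2r-2}\}.
$$
Now use Hölder's inequality, the identity $\Gamma(g)=\Gamma(f)+\Gamma(f')$, and Jensen's inequality. ∎

For $\tau=(jk)$, put $B_\tau=C\sum_{l\in\{j,k\}}(B_l+\sum_{l'}w_{ll'}B_{l'})$. For a large enough $C$, Condition S1 gives
$$
\Delta_\tau x\,\Delta_\tau x^\top\preceq B_\tau,\quad\pm\Delta_\tau W\preceq B_\tau,\quad\operatorname{tr}B_\tau\le C\lambda,\quad N^{-1}\sum_\tau B_\tau\preceq CI.\tag{S1}
$$
Write $|a|_\tau^2=a^\top B_\tau a$. If $\pm A\preceq B$, then $A=B^{1/2}JB^{1/2}$ with $\|J\|\le1$. It follows that
$$
|a^\top Ab|^2\le(a^\top Ba)(b^\top Bb),\qquad A^2\preceq\|B\|B,\qquad\|A\|_*\le\operatorname{tr}B.\tag{S2}
$$

**Lemma S2.**

(i) $[\langle\theta,x\rangle]_r\le Cr\|\theta\|$ for all $\theta$ and $r\ge1$, and $\operatorname{Var}\|x\|^2\le CH$.

(ii) $\mathbb EW^2\preceq C\lambda I$ and $\mathbb E\operatorname{tr}W^6\le C\lambda^3H$.

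(iii) $\mathbb E\|v\|^2+\operatorname{Var}R\le C\lambda H$.

(iv) With probability at least $1-C/N$,
$$
\|W\|\le CL\sqrt\lambda,\qquad\big|\|v\|^2-\mathbb E\|v\|^2\big|\le CL^4\lambda\sqrt H .
$$

*Proof.* By (S1) and (S2),
$$
\Gamma(\langle\theta,x\rangle)\le C\|\theta\|^2,\qquad\Gamma(\|x\|^2)\le C(\|x\|^2+H),\qquad\Gamma(W)\preceq C\lambda I .
$$
Lemma S1 and the Poincaré inequality, applied also to the coordinates of $W\theta$, give (i) and (ii). Diagonalizing a fixed $B\succeq0$, we also get $[x^\top Bx]_r\le Cr^2\operatorname{tr}B$.

For (iii), use
$$
\Delta_\tau v=\Delta_\tau W(x+\Delta_\tau x)+W\Delta_\tau x.\tag{S3}
$$
It gives
$$
N^{-1}\sum_\tau\|\Delta_\tau v\|^2\le C(\lambda\|x\|^2+\lambda^2H+\operatorname{tr}W^2),
$$
so $\mathbb E\|v-\mathbb Ev\|^2\le C\lambda H$. For a unit vector $\theta$, we also have $\langle\theta,\mathbb Ev\rangle^2\le\mathbb E\|W\theta\|^2\,\mathbb E\|x\|^2\le C\lambda H$. Next,
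$$
|\Delta_\tau R|\le C(|x|_\tau^2+|v|_\tau+\operatorname{tr}B_\tau).
$$
Hence $\operatorname{Var}R\le CN^{-1}\sum_\tau(\operatorname{tr}B_\tau)^2+C\mathbb E\|v\|^2\le C\lambda H$.

For (iv), let $\zeta^2=\lambda+\|W\|^2+\max_\tau|x|_\tau^2$. When $r\asymp L$, the factors $H^{1/r}$ and $N^{2/r}$ are bounded. The preceding estimates then give $[\zeta]_r\le CL\sqrt\lambda$ and $[x]_r\le CL\sqrt H$. By (S3),
$$
|\langle v,\Delta_\tau v\rangle|\le C\zeta|v|_\tau+|Wv|_\tau,\qquad\|\Delta_\tau v\|^2\le C\zeta^2\operatorname{tr}B_\tau .
$$
Thus $\Gamma(\|v\|^2)\le C\zeta^4(\|x\|^2+H)$. Lemma S1 and Hölder's inequality give
$$
\big[\|v\|^2-\mathbb E\|v\|^2\big]_r\le CL^4\lambda\sqrt H .
$$
Markov's inequality completes the proof. ∎

### B.2 Lemmas on low frequencies

Write $\pi=\sigma\rho^{-1}$, where $\rho$ and $\sigma$ are independent uniform permutations. Put $X_{kl}=M(\rho(k),\sigma(l))$ and $G_0=x=\sum_kX_{kk}$. The next lemma is a version of the iterated coupling of Bolthausen (1984) and Schneller (1989).

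**Lemma S3.** There are random permutations $\vartheta_1,\dots,\vartheta_5$, independent of each other and of $(\rho,\sigma)$, with the following properties. The permutation $\vartheta_r$ fixes all indices above $2^r$. The vector $G_r=\sum_kX_{k,\vartheta_r(k)}$ has the law of $x$ and is independent of $\mathcal F_{r-1}$, where $\mathcal F_r$ is generated by $\vartheta_1,\dots,\vartheta_r$ and $(\rho(k),\sigma(k))_{k\le2^r}$.

*Proof.* Let $k=2^{r-1}$. If $\vartheta$ is uniform, then $\sigma\vartheta\rho^{-1}$ is uniform and independent of $(\rho,\sigma)$. For fixed $\vartheta$, the joint law of
$$
(\rho|_{[k]},\ \sigma|_{[k]},\ \sigma\vartheta\rho^{-1})
$$
does not change if $\vartheta$ is replaced by $\alpha\vartheta\beta$, where $\alpha$ and $\beta$ fix $[k]$ pointwise.

The sets $\vartheta^{-1}([k])\setminus[k]$ and $\vartheta([k])\setminus[k]$ have the same size $e\le k$. Choose $\beta$ to map $\{k+1,\dots,k+e\}$ onto the first set. Choose $\alpha$ to map the second set onto $\{k+1,\dots,k+e\}$. Then $\alpha\vartheta\beta$ preserves $[k+e]$, and the remaining values of $\alpha$ can be chosen so that it fixes every other index. Applying this map to a uniform $\vartheta$ defines $\vartheta_r$. ∎

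The difference $D_r=G_{r-1}-G_r$ is $\mathcal F_r$-measurable. Call $y$ *local* if $y=\sum_{k,l\le16}c_{kl}X_{kl}$, where $|c_{kl}|\le2$ and the coefficients depend only on $\vartheta_1,\dots,\vartheta_4$. By Condition S1, local vectors satisfy
$$
\|y\|\le C\sqrt\lambda,\qquad N\mathbb Eyy^\top\preceq CI,\qquad N\mathbb E\|y\|^k\le C\lambda^{k/2-1}H\quad(k=2,3,4).\tag{S4}
$$

Take $Z$ independent of everything else. Call $\xi$ an *intermediate point* if
$$
\xi=\sqrt s\,(G_4+y_0)+\sqrt{1-s}\,Z
$$
for some $s\in[0,1]$ and some local $y_0$. Such a point is within $C\sqrt\lambda$ of $\sqrt sG_5+\sqrt{1-s}Z$, which is independent of $\mathcal F_4$. Lemma S2(i) therefore gives
$$
\mathbb E(\langle\theta,\xi\rangle^6\mid\mathcal F_4)\le C\|\theta\|^6.\tag{S5}
$$

For a smooth $f$ whose derivatives grow at most polynomially, define
$$
\mathcal R_k(f)=\sup N\,\mathbb E\big|\nabla^kf(\xi)[y_1,\dots,y_k]\big|,
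$$
where the supremum is over intermediate points $\xi$ and local vectors $y_1,\dots,y_k$. For deterministic $a$, define
$$
\mathcal Kf(a)=N\,\mathbb E\,\nabla^3f(a)[X_{11},D_1,D_1/2+D_2].
$$
The use of parity below is familiar from Stein's method for $\chi^2$ approximation; see Gaunt, Pickett and Reinert (2017).

**Lemma S4.** If $f$ is odd, then $|\mathbb Ef(x)|\le C\mathcal R_3(f)$. If $f$ is even, then
$$
|\mathbb Ef(x)-\mathbb Ef(Z)|\le C\{\mathcal R_4(f)+\mathcal R_3(\mathcal Kf)\}.
$$

*Proof.* Put $x_s=\sqrt sx+\sqrt{1-s}Z$ and $g(a)=\mathbb Ef(\sqrt sa+\sqrt{1-s}Z)$. Gaussian integration by parts and exchangeability give
$$
2s\frac d{ds}\mathbb Ef(x_s)=N\,\mathbb E\nabla g(G_0)[X_{11}]-\mathbb E\nabla^2g(x)[\Sigma].
$$
Taylor expansions at $G_1$, then $G_2$, then $G_3$ give
$$
\begin{aligned}
\nabla g(G_0)[X_{11}]&=\nabla g(G_1)[X_{11}]+\nabla^2g(G_2)[X_{11},D_1]+r_3,\\
r_3&=\nabla^3g(G_3)[X_{11},D_1,D_1/2+D_2]+r_4.
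\end{aligned}
$$
The integral form of the remainders shows that $N\mathbb E|r_k|\le Cs^{k/2}\mathcal R_k(f)$.

In each explicit term on the right, the evaluation point is independent of the directions. The first term has mean zero. After multiplication by $N$, the second has mean $\mathbb E\nabla^2g(x)[N\mathbb E(X_{11}\otimes D_1)]$. Applying the same expansion to quadratic functions shows that the symmetric part of $N\mathbb E(X_{11}\otimes D_1)$ is $\Sigma$. Hence
$$
\left|\frac d{ds}\mathbb Ef(x_s)\right|\le C\mathcal R_3(f),\qquad
\left|\frac d{ds}\mathbb Ef(x_s)-\frac{\sqrt s}2\mathbb E\mathcal Kf(x_s)\right|\le C\mathcal R_4(f).
$$
If $f$ is odd, then $\mathbb Ef(Z)=0$, and the first inequality gives $|\mathbb Ef(x_s)|\le C\mathcal R_3(f)$ for all $s$. If $f$ is even, apply this conclusion to the odd function $\mathcal Kf$ and integrate the second inequality. ∎

**Lemma S5.** We have $|\mathbb ER|\le C\lambda H$. For every $u>0$,
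$$
|\psi(u)-\psi_0(u)|\le C\lambda(u+u^6).
$$

*Proof.* Put $e(a)=\exp(it\|a\|^2)$. The derivative $\nabla^ke(\xi)[y_1,\dots,y_k]$ equals $e(\xi)$ times a sum over partitions of $[k]$ into singletons and pairs. A singleton contributes the factor $2it\langle y_l,\xi\rangle$, and a pair contributes $2it\langle y_l,y_{l'}\rangle$. We always bound the factors containing $\xi$ by conditioning on $\mathcal F_4$ and using (S5).

*Step 1: the squared norm.* By (S4),
$$
\mathcal R_4(e)\le C(t^2+t^4)\lambda H\le C\lambda(u^2+u^4).
$$
The quantity $\mathcal R_3(\mathcal Ke)$ involves a factor $N^2$ and a sixth derivative. Its directions are three local vectors $y_l$ and three local vectors $y'_l$ from an independent copy of the construction. Partitions with at least four parts contribute at most $C(t^4+t^6)(H\sqrt\lambda)^2$.

A partition with three parts is a perfect matching, so it pairs some $y_l$ with some $y'_{l'}$. By (S4), $N^2\mathbb E\langle y_l,y'_{l'}\rangle^2\le CH$. The Cauchy–Schwarz inequality bounds the contribution of this partition by $Ct^3\sqrt H\cdot\lambda H$. Lemma S4 now gives
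$$
|\mathbb Ee(x)-\psi_0(u)|\le C\lambda(u^2+u^6).\tag{S6}
$$

*Step 2: odd moments.* Let $f(a)=e(a)\prod_{l\le k}\langle\theta_l,a\rangle$, where $k\in\{1,3\}$ and the $\theta_l$ are unit vectors. By (S4), the terms of $\mathcal R_3(f)$ have the following bounds:

* $C(t^2+t^3)H\sqrt\lambda$ if all three derivatives fall on $e$;
* $C(t+t^2)\sqrt{\lambda H}$ if two do;
* $C(1+t)\sqrt\lambda$ if at most one does.

The last two bounds use $N\mathbb E\langle\theta_l,y\rangle^2\le C$. Hence
$$
\Big|\mathbb E\Big\{e(x)\prod_{l\le k}\langle\theta_l,x\rangle\Big\}\Big|\le C\sqrt\lambda(1+u)^3.\tag{S7}
$$

*Step 3: the mean of $R$.* Define
$$
A=NA_{\rho(1)\rho(1)}(\sigma(1),\sigma(1))+N(N-1)A_{\rho(1)\rho(2)}(\sigma(1),\sigma(2)).
$$
This matrix is $\mathcal F_1$-measurable. Since $\rho$ is independent of $\pi$, we have $\mathbb E(A\mid\pi)=W$ and $\mathbb EA=0$. By (S2), $\mathbb E\|A\|_*\le CH$.

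Let $D=G_0-G_2$. Then
$$
G_0^\top AG_0=G_2^\top AG_2+2D^\top AG_3+D^\top A(2D_3+D).
$$
The first two terms have mean zero by Lemma S3. Thus $|\mathbb ER|\le C\lambda H$.

*Step 4: the covariance of $R$ and $e(x)$.* Put $h(a)=e(a)-\mathbb Ee(x)$ and $\varphi(a)=a^\top Aa\,h(a)$. Then
$$
\mathbb E\{(R-\mathbb ER)e(x)\}=\mathbb E\varphi(G_0),\qquad\mathbb E\varphi(G_2)=0 .
$$
By Taylor's formula, $\varphi(G_0)-\varphi(G_2)$ equals $\nabla\varphi(G_3)[D]$ plus integral remainders of the form $\nabla^2\varphi(\xi)[D,y]$. Here $y\in\{D,D_3\}$, and $\xi$ is an intermediate point with $s=1$.

In these remainders, the terms in which $h$ is differentiated have mean at most $C(t+t^2)\lambda H$ in absolute value. The other term is $2D^\top Ay\,h(\xi)$. Its mean would be zero with $G_4$ in place of $\xi$, because $G_4$ is independent of $\mathcal F_3$. By (S5),
$$
\mathbb E\{|h(\xi)-h(G_4)|\mid\mathcal F_4\}\le Ct .
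$$
So this term obeys the same bound.

The leading term has mean
$$
2\langle\mathbb E(AD),\mathbb E\{xe(x)\}\rangle+2it\,\mathbb E\{G_3^\top AG_3\,\langle G_3,D\rangle\,e(G_3)\}.
$$
Here $\mathbb E(AD)=\mathbb E(AG_0)=\mathbb Ev$, whose norm is at most $C\sqrt{\lambda H}$. Apply (S7) with $k=1$ to the first summand. In the second, condition on $\mathcal F_2$, diagonalize $A$, and apply (S7) with $k=3$. Altogether,
$$
|\mathbb E\{(R-\mathbb ER)e(x)\}|\le C\lambda\sqrt H(1+u)^4 .
$$
Finally,
$$
|\psi(u)-\mathbb Ee(x)|\le t\,|\mathbb E\{(R-\mathbb ER)e(x)\}|+\tfrac12t^2\operatorname{Var}R\le C\lambda u(1+u)^4 .
$$
Combine this with (S6). ∎

### B.3 Lemmas on high frequencies

A function of $\pi$ has *degree at most $r$* if it is a sum of functions that each depend on at most $r$ positions. The degrees of $v$ and $R$ are at most three and four, respectively.

**Lemma S6.** Let $f$ be real and of degree at most four. Let $(\tau,\tau')$ be a uniform pair of disjoint transpositions, independent of $\pi$. Then
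$$
\mathbb E(\Delta_\tau\Delta_{\tau'}f)^2\le CN^{-2}\operatorname{Var}f .
$$

*Proof.* Assume $\mathbb Ef=0$. The average $\mathcal T$ of the operators $\Delta_\tau\Delta_{\tau'}$ is self-adjoint. Since $\Delta_\tau^2=-2\Delta_\tau$, the left side equals $4\mathbb E(f\,\mathcal Tf)$.

Fix four units, and consider the functions $g$ that depend only on the positions of these units. They form a $\mathcal T$-invariant space. We have $\Delta_\tau\Delta_{\tau'}g(\pi)=0$ unless each transposition moves one of the four positions. Hence $\|\mathcal Tg\|_\infty\le CN^{-2}\|g\|_\infty$. The space is therefore spanned by eigenfunctions with eigenvalues at most $CN^{-2}$. The function $f$ lies in the sum of these spaces, and the claim follows. ∎

Let $\tau_k$ transpose positions $\rho(2k-1)$ and $\rho(2k)$. A *block* is a fixed set of $m$ indices $k\le N/2$. Given disjoint blocks, attach an independent uniform sign $\epsilon_k$ to each of their indices, and put
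$$
\pi_\epsilon=\pi\prod_{k:\epsilon_k=-1}\tau_k .
$$
This permutation is uniform and independent of $\rho$. Given $(\rho,\sigma)$, a function of $\pi_\epsilon$ of degree at most $r$ is a multilinear polynomial of degree at most $r$ in the signs. In particular,
$$
x(\pi_\epsilon)=x^0+\sum_k\epsilon_kz_k,\qquad z_k=-\tfrac12\Delta_{\tau_k}x(\pi),
$$
where $x^0$ does not depend on the signs.

**Lemma S7.** For one block, let $\Lambda=\sum_kz_kz_k^\top$ and $p=m/(N-1)$. Then $\mathbb E\|\Lambda-p\Sigma\|_F^2\le C\lambda H$. If $p\ge\lambda L^2$, then
$$
\mathbb P\{\|\Lambda-p\Sigma\|>CL\sqrt{\lambda p}\}\le N^{-2}.
$$

*Proof.* For a uniform transposition, direct summation gives $\mathbb E(\Delta_\tau x\mid\pi)=-2x/(N-1)$. By exchangeability, $\mathbb Ez_kz_k^\top=\Sigma/(N-1)$. Thus $\mathbb E\Lambda=p\Sigma$.

Let $J$ consist of the indices $2k-1$ and $2k$ for $k$ in the block. Put $\bar\Lambda=\sum_{l\in J}B_{\rho(l)}$, so that $\mathbb E\bar\Lambda\preceq CpI$. Regard $\Lambda$ and $\bar\Lambda$ as functions of $(\rho,\sigma)$.

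A transposition $(ab)$ of either argument changes them only if $a$ or $b$ lies in $J$. The change then lies between $\pm C\sum_lB_{\rho(l)}$, where $l$ runs over $a$, $b$ and their partners in the pairing. By (S2),
$$
\Gamma(\Lambda)+\Gamma(\bar\Lambda)\preceq C\lambda(\bar\Lambda+pI).
$$
Lemma S1 with $r=1$ gives the first claim. With odd $r\asymp L$ and $r\ge L$, it gives
$$
[\bar\Lambda]_{2r}\le Cp+CL\sqrt\lambda\,([\bar\Lambda]_{2r}+p)^{1/2}.
$$
If $p\ge\lambda L^2$, this implies $[\bar\Lambda]_{2r}\le Cp$, and hence $[\Lambda-p\Sigma]_{2r}\le CL\sqrt{\lambda p}$. Apply Markov's inequality. ∎

For the rest of this subsection, assume $\operatorname{tr}\Sigma\ge H/\kappa$. Then $\operatorname{tr}\Sigma^2\ge16c_0H$ with $c_0=1/(16\kappa^2)$. Concavity of the logarithm gives
$$
|\psi_0(u)|=\det(I+4t^2\Sigma^2)^{-1/4}\le(1+u^2/H)^{-c_0H}.\tag{S8}
$$
If $c_0H\ge1$, the right side is at most $(1+c_0u^2)^{-1}$. By Fourier inversion,
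$$
T_0/\sqrt H\text{ has a density bounded by }C\text{ whenever }H\ge1/c_0.\tag{S9}
$$

Set
$$
u_0=C_1L^{1/2}\lambda^{-C_1/H},\qquad u_1=\frac{c_1}{\lambda L^2u_0}.
$$
Since $e^s-1\le se^s$ and $\log(1/\lambda)\le L$, we can choose $C_1\ge1$ so that
$$
(1+u_0^2/H)^{-c_0H}\le\lambda^2.\tag{S10}
$$

The next proof combines Lemma S6 with Götze's (1979) symmetrization and the splitting into blocks used by Bentkus and Götze (1997).

**Lemma S8.** If $c_1$ is small enough and $32u_0\le u\le u_1$, then
$$
|\psi(u)|+|\psi_0(u)|\le C\lambda u_0^2 .
$$

*Proof.* The bound for $\psi_0$ follows from (S8) and (S10). Let $m=\lceil(N-1)u_0/u\rceil$. Then $p=m/(N-1)$ satisfies
$$
\frac{u_0}u\le p\le\frac{2u_0}u\le\frac1{16},\qquad p\ge\frac{\lambda L^2}{c_1},\qquad t^2\lambda p\le\frac{2c_1}{L^2}.\tag{S11}
$$
Take eight disjoint blocks of size $m$. Call four of them left and four right.

*Step 1: one left block and one right block.* Condition on $(\rho,\sigma)$. Let $U$ and $U'$ be the sums $\sum\epsilon_kz_k$ over the two blocks, with covariance matrices $\Lambda$ and $\Lambda'$. Let $\tilde U$ be the difference of two independent copies of $U'$.

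Suppose $a$ is any real function of the left signs and $b$ is any real function of the right signs. The Cauchy–Schwarz inequality in the left signs gives
$$
\big|\mathbb E_\epsilon e^{i(a+b)+2it\langle U,U'\rangle}\big|^2\le\omega^2:=\mathbb E_{\tilde U}\prod_{k\text{ in the left block}}|\cos(2t\langle z_k,\tilde U\rangle)|.\tag{S12}
$$

By Lemma S7, outside an event of probability $2N^{-2}$, both $\Lambda$ and $\Lambda'$ are within $C\sqrt{c_1}\,p$ of $p\Sigma$. We work outside this event. For small $c_1$, the eigenvalues of $\Lambda\Lambda'$ lie in $[0,4p^2]$ and sum to at least $p^2\operatorname{tr}\Sigma^2/2$.

Let $g\sim\mathcal N(0,\Lambda)$. All the variables $\langle z_k,\tilde U\rangle$ and $\langle z_l,g\rangle$ are sub-Gaussian with variance proxy $C\lambda p$. By (S11), the probability that any of them exceeds $1/(2t)$ in absolute value is at most $2N\exp(-cL^2/c_1)\le N^{-2}$.

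Use $|\cos s|\le e^{-s^2/2}$ for $|s|\le1$, twice:
$$
\begin{aligned}
\omega^2&\le N^{-2}+\mathbb E_{\tilde U}\exp(-2t^2\tilde U^\top\Lambda\tilde U)\\
&=N^{-2}+\mathbb E_g\prod_{l\text{ in the right block}}\cos^2(2t\langle z_l,g\rangle)\\
&\le2N^{-2}+\det(I+8t^2\Lambda\Lambda')^{-1/2}.
\end{aligned}
$$
By concavity, the last term is at most $(1+32t^2p^2)^{-\operatorname{tr}\Sigma^2/16}$. By (S10) and (S11), this is at most $\lambda^2$. Averaging over $(\rho,\sigma)$ gives $\mathbb E\omega^2\le C\lambda^2$.

*Step 2: the studentization term.* Expand $R(\pi_\epsilon)$ in the signs. Let $R_{\rm mix}$ be the sum of the monomials that contain both a left sign and a right sign. Parseval's identity and Lemmas S6 and S2(iii) give
$$
\mathbb ER_{\rm mix}^2\le\frac1{16}\sum_{k\text{ left}}\sum_{l\text{ right}}\mathbb E(\Delta_{\tau_k}\Delta_{\tau_l}R)^2\le Cp^2\lambda H .
$$
Hence $t^2\mathbb ER_{\rm mix}^2\le C\lambda u_0^2$.

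Put $T_2=T_1(\pi_\epsilon)+R_{\rm mix}$. The only terms of $T_2$ involving both sides are the terms $2\epsilon_k\epsilon_l\langle z_k,z_l\rangle$. So (S12) applies to $e^{itT_2}$ whenever the signs outside one left block and one right block are fixed.

Each monomial of $R_{\rm mix}$ has at most three signs on each side. It therefore misses a left block and a right block. Sort the monomials into sixteen classes accordingly. The sum of each class has $L^2$ norm at most $[R_{\rm mix}]_2$. Integrating first over the two missing blocks, we obtain
$$
|\mathbb Ee^{itT_2}|\le C\lambda,\qquad|\mathbb E(R_{\rm mix}e^{itT_2})|\le C\lambda[R_{\rm mix}]_2 .
$$
Consequently,
$$
|\psi(u)|\le\big|\mathbb E\{e^{itT_2}(1-itR_{\rm mix})\}\big|+\tfrac12t^2\mathbb ER_{\rm mix}^2\le C\lambda u_0^2 .\qquad∎
$$

### B.4 Proof of Theorem S1

In this proof, constants may depend on $H$. We use three published results. Each error is the supremum over convex sets of the difference from the standard Normal probability.

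(a) Let $(X,X')$ be an exchangeable pair, with $X$ a function of $\pi$ and $\operatorname{Cov}X=I$. Suppose $D=X'-X$ satisfies $\mathbb E(D\mid\pi)=-2X/(N-1)$ and $\|D\|\le\beta$. Let $s_r^2$ be the sum of the variances of the entries of $N\mathbb E(D^{\otimes r}\mid\pi)$. Then the error for $X$ is at most $C(\beta+s_2+\sqrt{s_3})$. This is Theorem 2.1 of Fang and Röllin (2015) for the Stein coupling $(X,X',(N-1)D/4)$.

(b) For independent centered $\xi_k$ whose sum has covariance $I$, the error for the sum is at most $C\sum_k\mathbb E\|\xi_k\|^3$ (Bentkus, 2005).

(c) The points within distance $h$ of the boundary of a convex set have standard Normal probability at most $Ch$ (Ball, 1993).

Apply (a) to $X=\Sigma^{-1/2}x$ and a uniform transposition. We have $\beta\le C\sqrt\lambda$. Transposing positions $j$ and $k$ changes $N\mathbb E(D^{\otimes r}\mid\pi)$ by at most
$$
C\lambda^{r/2-1}(\operatorname{tr}B_j+\operatorname{tr}B_k+H/N).
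$$
The Poincaré inequality gives $s_r^2\le C\lambda^{r-1}$ for $r=2,3$. Therefore
$$
|\mathbb P(x\in\mathcal C)-\mathbb P(Z\in\mathcal C)|\le C\sqrt\lambda .
$$

By Lemma S2(ii), $\|W\|\le1/2$ except with probability $C\lambda$. On that event, $\|(I+W)^{-1/2}x-x\|\le\|v\|$. As in the approach of Chen and Shao (2007), it remains to bound the probability of a boundary layer of random width:
$$
\mathbb P\{\operatorname{dist}(x,\partial\mathcal C)\le\|v\|\}\le C\sqrt\lambda.\tag{S13}
$$

Take four disjoint blocks of size $\lfloor N/8\rfloor$, and evaluate $x$ and $v$ at $\pi_\epsilon$. Since $v$ has degree at most three, sorting its monomials gives $v=\sum_{l=1}^4v_l$, where $v_l$ does not involve the signs of block $l$. Also $\mathbb E\|v_l\|^2\le\mathbb E\|v\|^2\le C\lambda$. The event in (S13) implies that $\operatorname{dist}(x,\partial\mathcal C)\le4\|v_l\|$ for some $l$.

Condition on everything except the signs of block $l$. By Lemma S7, this block has $\Lambda\succeq cI$ except with probability $C\lambda$. The boundary layer is a difference of two convex sets. Thus (b) and (c) bound its conditional probability by $C(\|v_l\|+\sqrt\lambda)$. Taking expectations proves (S13). ∎

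### B.5 Proof of Theorem S2

(i) Combine Lemmas S2(iii) and S5.

(ii) By enlarging $C$ in (3), we may assume that $H\ge1/c_0$ and that $L\sqrt\lambda$ is small. Esseen's smoothing inequality and (S9) give
$$
d(T_1,T_0)\le C\int_0^{u_1}|\psi(u)-\psi_0(u)|\frac{du}u+\frac C{u_1}.
$$
Use Lemma S5 for $u\le32u_0$ and Lemma S8 for larger $u$. Since $u_1\le N$,
$$
d(T_1,T_0)\le C\lambda(u_0^6+Lu_0^2+L^2u_0)\le C\lambda^{1-C/H}L^3.\tag{S14}
$$

When $\|W\|\le1/2$, the identity $(1+s)^{-1}=1-s+s^2-s^3/(1+s)$ gives
$$
|\hat T-T_1-\mu|\le\big|\|v\|^2-\mathbb E\|v\|^2\big|+2\|W\|\|v\|^2.\tag{S15}
$$
By Lemma S2, with probability at least $1-C/N$ this is at most
$$
C\sqrt H\,(L^4\lambda+L\lambda^{3/2}\sqrt H).
$$
Together with (S9) and (S14), this proves (3).

(iii) Since $\lambda^3H\to0$, Lemma S2(ii) gives $\|W\|\to0$ in probability. Then (S15), part (i) and Lemma S2(iii) give $\hat T-T_1=o_{\mathbb P}(\sqrt H)$.

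The variables $(T_0-\operatorname{tr}\Sigma)/\sqrt H$ have mean zero and variance at most two, so they are tight. Along any subsequence on which they converge in law, Lemma S5 shows that $(T_1-\operatorname{tr}\Sigma)/\sqrt H$ has the same limit. The claim follows. ∎

## C. Proofs of the results in the main paper

### C.1 Verification of Condition S1

Give each position $j$ a fixed arm $q_j$, using arm $q$ exactly $N_q$ times. A uniform $\pi$ then generates complete randomization. Put
$$
S_j=S(q_j,q_j),\qquad b_j=\bar V^{-1/2}f_{q_j}S_j^{1/2}/N_{q_j}.
$$
Since $\bar V\succeq V_0$, we have $\sum_jb_jb_j^\top\preceq I$ and $\|b_j\|^2\le\lambda$. The vector $x$ has the required form, with
$$
M(j,i)=b_j\{Y_i(q_j)-\overline Y(q_j)\}/S_j^{1/2}.
$$

Consider a cell $g$ with $n$ positions. Let $y_j=Y_{\pi(j)}(q_j)-y^0$, and let $\bar y$ be their average over the cell. For either kind of cell, the contribution to $I+W$ is
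$$
c_g\sum_{j\in g}\frac{b_jb_j^\top}{S_j}(y_j-\bar y)^2
=c_g\sum_{j,k\in g}y_jy_k\left\{\Big(1_{j=k}-\frac2n\Big)\frac{b_jb_j^\top}{S_j}+\frac1{n^2}\sum_{l\in g}\frac{b_lb_l^\top}{S_l}\right\},
$$
where $0<c_g\le12$. Let $A_{jk}$ be the $(j,k)$ term minus its mean. By Condition 1, Condition S1 holds with
$$
w_{jk}=1_{j=k}+\frac1n,\qquad B_j=C\nu^2\Big(b_jb_j^\top+\frac1n\sum_{l\in g}b_lb_l^\top\Big)\qquad(j,k\in g),
$$
and with $A_{jk}=0$ and $w_{jk}=0$ for positions in different cells.

Condition 1 also gives $\hat s_q\le CS(q,q)$, so $\bar V\preceq CV_0$. Condition 2(i) therefore implies $\Sigma\succeq cI$, and Condition 2(ii) implies $\operatorname{tr}\Sigma\ge cH$.

### C.2 Proofs of Theorems 1–3 and Corollary 1

*Proof of Theorem 1.* Replace $F$ by the single column $Fa$. Conditions 1 and 2(i) are preserved. By the Cauchy–Schwarz inequality, $\lambda$ does not increase. Apply Theorem S1 with $H=1$. ∎

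*Proof of Theorem 2.* Apply Theorem S2(i) and (ii). ∎

*Proof of Corollary 1.* We may assume $H^{3/2}\le N$, so that $\lambda\le CN^{-1/3}$. Fix $H_0\ge1/c_0$ such that the exponent $C/H$ in (3) is at most $1/4$ for $H\ge H_0$.

For $H<H_0$, the first bound follows from Theorem S1 applied to balls. The second is then trivial, because $L^8\le H_0$ bounds $N$.

For $H\ge H_0$, Theorem 2 and (S9) give
$$
d(\hat T,T_0)\le C(\lambda\sqrt H+\lambda^{1-C/H}L^4).
$$
The last term is at most $\lambda^{3/4}L^4\le C\sqrt\lambda$. If $H\ge L^8$, it is also at most $C\lambda\sqrt H$.

For the oracle statistic, repeat the argument with $x=V^{-1/2}(\hat\gamma-\gamma)$ and $W=0$. Condition S1 then follows from Conditions 1 and 2(i). ∎

*Proof of Theorem 3.* By Theorem S2(iii) and stochastic domination, there is a sequence $\varepsilon\to0$ such that
$$
\mathbb P(\hat T\le q_{H,\alpha})\ge\mathbb P(\chi^2_H\le q_{H,\alpha}-\varepsilon\sqrt H)-\varepsilon .
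$$
The distribution functions of $\chi^2_H/\sqrt H$, $H\ge1$, are uniformly equicontinuous. So the right side tends to $1-\alpha$. ∎

### C.3 Proof of Theorem 4

In Example 1, Conditions 1 and 2 hold with $\nu=\sigma_F=1$. Also $\Sigma=I$ and $\lambda=H/N$. In both parts of the theorem, $H\to\infty$.

The matrix with entries $P_{jk}=\langle b_j,b_k\rangle$ is an orthogonal projection with zero row sums. It satisfies $|P_{jk}|\le\lambda$, and $P_{jk}=\lambda$ when $j$ and $k$ are in the same arm.

Write $\eta_j=e_{\pi(j)}$. Write $j\sim k$ for ordered pairs of distinct positions in one arm. With $a=1-1/N$, direct calculation gives $x=\sqrt a\,\tilde x$ and $W=a\tilde W-I/N$, where
$$
\tilde x=\sum_jb_j\eta_j,\qquad\tilde W=-\frac1{n-1}\sum_{j\sim k}\eta_j\eta_kb_jb_j^\top .
$$
Products of two and of four distinct signs have means $-1/(N-1)$ and $3/\{(N-1)(N-3)\}$, respectively.

Condition on the signs in a set $J$ of at most four positions. The remaining signs have average $O(1/N)$, and their sample variance is within $O(N^{-2})$ of a nonrandom number. The mean and covariance formulas for sampling without replacement give
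$$
\mathbb E\{\langle b_j,\tilde x\rangle\langle b_{j'},\tilde x\rangle\mid\eta_J\}
=\Big(\sum_{l\in J}P_{jl}\eta_l\Big)\Big(\sum_{l\in J}P_{j'l}\eta_l\Big)+d_{jj'J}+O(\lambda^2/N),\tag{S16}
$$
where $d_{jj'J}$ is nonrandom and $O(\lambda)$.

Taking $j'=j$ and $J=\{j,k\}$ with $j\sim k$ yields
$$
\mathbb E\{\eta_j\eta_k\langle b_j,\tilde x\rangle^2\}=2\lambda^2+O(\lambda/N).
$$
There are $N(n-1)$ such pairs, so
$$
-\mathbb ER=2\lambda H+O(\lambda).\tag{S17}
$$

Next,
$$
\|\tilde W\tilde x\|^2=\frac1{(n-1)^2}\sum_{j\sim k}\sum_{j'\sim k'}P_{jj'}\,\eta_j\eta_k\eta_{j'}\eta_{k'}\langle b_j,\tilde x\rangle\langle b_{j'},\tilde x\rangle .
$$
The summands are of three kinds.

* There are $2N(n-1)$ terms with $\{j,k\}=\{j',k'\}$. Each has mean $\lambda^2/a$.
* There are $O(Nn^2)$ terms whose pairs share one position. By (S16), each has mean $O(\lambda^3)$.
* There are $O(N^2n^2)$ terms with disjoint pairs. By (S16), each has mean $O(\lambda^3/N)$.

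Hence $\mathbb E\|Wx\|^2=2\lambda H/(n-1)+O(\lambda+\lambda^2H)$. Adding (S17),
$$
\mu=\frac{2H^2}{N-Q}\{1+O(H^{-1}+\lambda)\}.
$$

If $\delta$ stays bounded, then $\lambda=O(N^{-1/3})$ and $\mu/\sqrt{2H}=\{\sqrt2+o(1)\}\delta$. The right side of (3) is $o(\delta)$, both in part (i) and in part (ii) with $\delta_\infty<\infty$. The density of $(\chi^2_H-H)/\sqrt{2H}$ converges uniformly to $\phi$, whose maximum is $(2\pi)^{-1/2}$. These facts prove part (i) and the finite case of part (ii).

If $\delta\to\infty$, use the inequality $\hat T\ge\|x\|^2-R$, which follows from $(1+s)^{-1}\ge1-s$ for $s>-1$. By (S17) and Lemma S2, the right side has mean $H+\{2+o(1)\}\lambda H$ and variance $O(H)$. Since $\lambda\sqrt H\to\infty$ and $q_{H,\alpha}=H+O(\sqrt H)$, Chebyshev's inequality shows that the coverage probability tends to zero. ∎
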